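\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{NJst and ASTRID can be corrected for missing data, with a sharp threshold when half the taxa are missing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
NJst and ASTRID estimate a species tree by averaging internode distances over gene trees. Rhodes, Nute and Warnow showed that both can converge to the wrong tree under the multi-species coalescent when each taxon is present in each gene independently with probability $p<1$. Here we determine whether distance averaging can be repaired, and at what cost. We give a reweighting of gene tree nodes that makes both methods consistent for every $p>0$, with the same asymptotic running time. We prove that any averaged matrix that is additive on the species tree in expectation must estimate the internode distance of the complete gene tree, up to scale and pendant edge lengths. Finally, we find a threshold at $p=1/2$. If $f$ is the shortest branch length, the best averaged matrix of any kind needs
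$$f^{-2\max\{1,\,(1-p)/p\}}$$
genes to resolve quartets by the four-point test. This holds up to logarithmic factors and a polynomial in the number $n$ of taxa, once $n\ge\log^2(1/f)$. Quartet-counting methods need $O(f^{-2}\log n)$ genes for every fixed $p$.
\end{abstract}

\section{Introduction}

Different parts of a genome can have different histories, and incomplete lineage sorting is one of the main causes \cite{maddison}. It is usually described by the multi-species coalescent (MSC) model. Among the fastest species tree methods that account for it are NJst \cite{njst} and ASTRID \cite{astrid}. They convert each gene tree into a matrix of internode distances, average these matrices, and build a tree from the average. With complete gene trees the expected matrix is additive on the species tree, so both methods are statistically consistent \cite{njst,kreidl,ustar}.

In most datasets, however, many genes lack some species. Nute {\em et al.}\ \cite{nute} studied the model $M_{iid}$, in which each taxon is present in each gene independently with probability $p=1-q$. Rhodes, Nute and Warnow \cite{rnw} then showed by a six-taxon example that NJst and ASTRID are positively misleading under this model. They raised the possibility that one should turn to other methods when data are missing.

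The alternatives give up the averaging of per-gene matrices. ASTRAL \cite{astral} and Quartet Distance Consensus \cite{rhodes} work with quartet frequencies. Asteroid \cite{asteroid} scores each candidate species tree against a separate matrix for each gene. Other ways of assigning distances on a gene tree have been studied \cite{rhodes,wastrid}, but to our knowledge it has remained open whether any of them makes averaging consistent with missing data. We answer this question in three steps.

First, there is a simple correction (Theorem~\ref{thm:correct}). A node on the path between two taxa should be counted with weight $1-(-q/p)^j$, where $j$ is the number of observed taxa that branch off there.

Second, an additive correction has no choice about what it estimates (Theorem~\ref{thm:unique}). With complete data, the internode distance is essentially the only function of a gene tree topology whose expectation is additive on the species tree. With missing data, every such function must be an unbiased estimator of it.

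Third, the cost of correction has a threshold at $p=1/2$ (Theorem~\ref{thm:main}). Let $f$ be the shortest internal branch length. For $p\ge1/2$ our correction has the usual $f^{-2}$ data requirement. For $p<1/2$ the optimal requirement is $f^{-2q/p}$, which is $f^{-6}$ when a quarter of the taxa are present. The lower bound applies to every way of converting an incomplete gene tree into a matrix, including reweighting and imputation. It assumes neither additivity nor unbiasedness.

Our correction is the Good--Toulmin estimator of unseen species \cite{goodtoulmin}, applied to the subtrees along a path. The exponent $2q/p$ is that of {\em lossy population recovery} \cite{dvir,moitra}, determined by Polyanskiy, Suresh and Wu \cite{psw}, and we use their estimator for one upper bound. Our main task is to show that every successful averaging method contains a solution of that problem. For this we develop the device of long branches and polytomies used in \cite{rnw}. Data requirements with complete gene trees are studied in \cite{shekhar,roch}.

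\section{The model}

Let $X$ be a set of $n$ taxa. A species tree $\sigma$ is rooted and binary, with branch lengths in coalescent units. The MSC, with one individual per species, produces a {\em complete gene tree} $T$, which we regard as an unrooted binary topology on $X$. We observe the restriction $T|_Y$, where the random set $Y\subseteq X$ is independent of $T$. Unless stated otherwise, $Y$ follows $M_{iid}$ with $0<p<1$. The data are $m$ independent copies of $T|_Y$. We write $\EE_T$ for expectation over $Y$ with $T$ fixed, and $\EE_\sigma$ for expectation over both.

The internode distance $\rho_T(x,y)$ is the number of internal nodes on the path from $x$ to $y$. A {\em rule} is any function $D$ that assigns a real symmetric matrix, indexed by all of $X$, to each binary tree on a subset of $X$. Diagonal entries are ignored. The rule may depend on $n,p,f,m$ and the names of the taxa, and its entries may be negative. The matrix used by NJst and ASTRID has the same limit as the average of the rule $p^{-2}\one\{x,y\in Y\}\rho_{T|_Y}(x,y)$.

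A {\em contrast} is a linear function of a matrix $M$ of the form
$$\Delta(x,y;v,w)=M(x,v)+M(y,w)-M(x,w)-M(y,v),$$
with $x,y,v,w$ distinct. All contrasts vanish exactly when $M$ is {\em pendant}, that is, of the form $M(x,y)=b(x)+b(y)$. We call $\Delta(x,y;v,w)$ {\em positive for} a tree that displays $xw|yv$. On each quartet, two contrasts are positive for a given binary tree. The {\em four-point test} selects the pairing with the smallest sum of distances, so it is correct when both of these are strictly greater than zero.

A matrix is {\em additive on} a tree if it gives the path lengths for some real edge weights. A positive contrast then equals twice the length of the central path of its quartet, and $\Delta(x,y;v,w)=0$ if the tree displays $xy|vw$. An {\em edge contrast} of $T$ is a contrast whose quartet has a central path of one edge in $T$. We have
\begin{equation}\label{eq:split}
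\Delta(x,y;v,w)=\Delta(x,u;v,w)+\Delta(u,y;v,w).
\end{equation}
If $u$ attaches in the interior of the central path, both quartets on the right have shorter central paths. Hence a contrast whose central path has $j$ edges is a sum of at most $2^{j-1}$ edge contrasts.

We need a quantitative form of the known additivity theorem. The proof is the exchangeability argument of \cite{kreidl}.

\begin{lem}\label{lem:add}
If all internal branches of $\sigma$ have length at least $f\le1$, then $\EE_\sigma\rho_T$ is additive on $\sigma$, with all edge weights at least $f/2$.
\end{lem}

\begin{proof}
Label a quartet so that $\sigma$ restricts to $(((x,y),v),w)$ or $((x,y),(v,w))$. Condition on the coalescences below the common ancestor of $x$ and $v$ in $\sigma$. With probability at least $1-e^{-f}\ge f/2$, two of the four lineages have already merged. Then $T$ displays $xy|vw$, so $\Delta(x,y;v,w)=0$ and both positive contrasts are at least $2$.

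Otherwise $x,y,v$ lie in distinct exchangeable lineages. Replacing the subtree below each lineage by a leaf changes $\rho_T$ on the quartet by a pendant matrix. So all contrasts have conditional mean zero. This gives additivity and the bound on internal edges. Pendant edges have weight at least $1/2$, as they do for every $\rho_T$.
\end{proof}

Call a matrix {\em accurate} if all its entries are within $f/8$ of those of $\EE_\sigma\rho_T$. On an accurate matrix every four-point test is correct. Neighbor joining also returns $\sigma$ \cite{atteson}, as does the balanced minimum evolution search by subtree pruning and regrafting in FastME \cite{bordewich}. (These two methods tolerate errors below one half and one third of the smallest edge weight, respectively.)

\section{The correction}

In this section each taxon $i$ may have its own probability $p_i=1-q_i>0$ of being present, independently of the others. Each internal node on the path from $x$ to $y$ has a subtree branching off the path, whose leaf set we call a {\em side set}. For an observed tree $t$ containing $x$ and $y$, define
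\begin{equation}\label{eq:correct}
\rho^*_t(x,y)=\sum_{\text{side sets }S}\Big(1-\prod_{i\in S}\Big(-\frac{q_i}{p_i}\Big)\Big).
\end{equation}
With no missing data this is $\rho_t$. When all $p_i=1/2$, a node counts $2$ if its side set has odd size and $0$ otherwise. The corrected matrix has as its $(x,y)$ entry the average of $\rho^*_t(x,y)$ over the genes that contain both taxa.

\begin{thm}\label{thm:correct}
The corrected matrix can be computed in time $O(mn^2)$ and converges almost surely to $\EE_\sigma\rho_T$. This remains true if each $p_i$ is replaced by the observed frequency of taxon $i$. Hence NJst and ASTRID, applied to this matrix, are statistically consistent.

If the $p_i$ are known and at least $1/2$, and all internal branches have length at least $f\le1$, then $O(n^2f^{-2}\log(n/\epsilon))$ genes make the matrix accurate with probability at least $1-\epsilon$.
\end{thm}

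\begin{proof}
Fix $T$ and condition on $x,y\in Y$. The side sets of $T|_Y$ are the nonempty sets $S\cap Y$, where $S$ is a side set of $T$. An empty set would contribute zero to \eqref{eq:correct}, so we may sum over all side sets of $T$. For each of them,
$$\EE\prod_{i\in S\cap Y}\Big(-\frac{q_i}{p_i}\Big)=\prod_{i\in S}\Big(q_i-p_i\frac{q_i}{p_i}\Big)=0.$$
Thus $\rho^*_{T|_Y}(x,y)$ has conditional mean $\rho_T(x,y)$, and the law of large numbers gives convergence. Each entry of the corrected matrix is a polynomial of bounded degree in the ratios $q_i/p_i$, whose coefficients converge almost surely. So estimated ratios give the same limit. Consistency follows from Lemma~\ref{lem:add}.

In one gene tree, the products for both sides of every edge are found in linear time. One traversal from each leaf then gives all the distances.

If all $p_i\ge1/2$, then $0\le\rho^*\le2n$. Each pair of taxa occurs in at least $m/8$ genes, except with probability $e^{-m/32}$. Hoeffding's inequality and a union bound over pairs give the last claim.
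\end{proof}

When $p<1/2$ the weights in \eqref{eq:correct} grow exponentially with the size of the side set. The rest of the paper asks whether a different rule could do better.

\section{The uniqueness of the internode distance}

Gene tree probabilities are polynomials in the numbers $e^{-\ell}$, where $\ell$ ranges over the branch lengths. So equalities and weak inequalities pass to limits in which branches have length $0$ or $\infty$. If all branches are infinite, the gene tree has the topology of the species tree.

Partition $X$ into four or five rooted binary subtrees, called {\em blocks}. With four blocks, the trees
$$12|34,\qquad 13|24,\qquad 14|23$$
form a {\em triple}. With five blocks, write $12|5|34$ for the tree in which block $5$ attaches between the pairs $12$ and $34$. We also call
$$12|5|34,\qquad 13|5|24,\qquad 14|5|23$$
a triple, with {\em middle} block $5$. A {\em block contrast} is a contrast on taxa from four different blocks.

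A {\em polytomy} on the blocks is a species tree in which one block is the outgroup, the others diverge at a single node, and all branches are infinite. A {\em resolution} replaces that node by a binary tree whose new branches have length $f$. Every tree on the blocks is the topology of some resolution. The gene trees of a resolution are trees on the blocks, and their distribution is within total variation distance $O(f)$ of that of the polytomy.

\begin{lem}\label{lem:triple}
The uniform distribution on a triple is a linear combination, with fixed coefficients, of the gene tree distributions of the polytomies on its blocks.
\end{lem}

\begin{proof}
With four blocks, a polytomy gives the uniform distribution itself. With five, let $P_i$ be the distribution when $i$ is the outgroup. The coalescent on four lineages gives each rooted caterpillar probability $1/18$ and each balanced tree probability $2/18$. So $18P_i$ equals $2$ on the triple with middle $i$ and $1$ on the other twelve trees. The indicator of that triple is therefore $18P_i-3\sum_jP_j$.
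\end{proof}

\begin{thm}\label{thm:unique}
Let $n\ge4$, and let $Y$ have any distribution. The matrix $\EE_\sigma D$ is additive on $\sigma$ for every species tree $\sigma$ if and only if there is a constant $a$ such that $\EE_TD-a\rho_T$ is pendant for every complete gene tree $T$.
\end{thm}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:add}. For necessity, taking all branches infinite shows that $\EE_TD$ is additive on $T$. We must show that all internal edges of all trees receive the same weight.

Given a block contrast $\Delta(x,y;v,w)$ and a polytomy, choose a resolution that displays $xy|vw$. The expected contrast is zero there. Letting $f\to0$ shows that it is zero at the polytomy. By Lemma~\ref{lem:triple}, every block contrast of $\EE_TD$ sums to zero over a triple.

Choose one taxon from each block. With four blocks, the values of $\Delta(1,2;3,4)$ on the triple are $0,-2w,2w'$, where $w$ and $w'$ are the central weights of $13|24$ and $14|23$. So $w=w'$. Thus the weight of an edge is unchanged by a nearest neighbor interchange (NNI) across it.

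With five blocks and middle $5$, let $w_{ij}$ be the weight of the edge cutting off blocks $i$ and $j$, in the tree of the triple that has this edge. The values of $\Delta(1,2;3,5)$ are $0,-2w_{13},2w_{23}$. By symmetry all six $w_{ij}$ are equal, and in particular $w_{12}=w_{34}$. Any two adjacent internal edges of any tree arise in this way. So each tree has a single internal edge weight. Since NNI moves connect all binary trees \cite{robinson}, this weight does not depend on the tree.
\end{proof}

In other words, with complete data NJst already uses the only possible additive rule, up to scale and pendant terms. With missing data, an additive rule must count nodes that were not observed.

\section{The threshold}

We now drop additivity. Let $m^*(n,f)$ be the least $m$ for which some rule has the following property:
\begin{quote}
$(*)$ For every species tree on $X$ with all internal branches of length at least $f$, and every quartet, the four-point test on the average of $D$ over $m$ genes is correct with probability at least $0.99$.
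\end{quote}
This is much weaker than asking for a nearly additive matrix. It concerns only signs of contrasts, one quartet at a time.

\begin{thm}\label{thm:main}
Fix $p\in(0,1)$. There are positive constants $c,C,f_0$, depending only on $p$, such that the following hold for $n\ge6$ and $f\le f_0$.
\begin{enumerate}
\item[(a)] If $p\ge1/2$, then
$$c\,f^{-2}\le m^*(n,f)\le C\,(n/f)^2\log n.$$
\item[(b)] If $p<1/2$ and $n\ge\log^2(1/f)$, then
$$c\,\big(f\log^2(1/f)\big)^{-2q/p}\le m^*(n,f)\le C\,(n/f)^{2q/p}\log n.$$
\item[(c)] If $p<1/2$ and $f\le c\,(2q)^{-n}$, then
$$c\,(4pq)^{-n}f^{-2}\le m^*(n,f)\le C\,n^4(4pq)^{-n}f^{-2}.$$
\end{enumerate}
The upper bounds need no relation between $n$ and $f$. They are attained by rules whose average is accurate with probability at least $0.99$.
\end{thm}

In particular,
$$m^*(n,f)=f^{-2\max\{1,q/p\}+o(1)}\qquad\text{if } f\to0 \text{ and } \log^2(1/f)\le n\le f^{-o(1)}.$$
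For fixed $n$ and $f\to0$, the coefficient of $f^{-2}$ is polynomial in $n$ if $p\ge1/2$ and exponential in $n$ if $p<1/2$.

For comparison, a gene contains a given quartet with probability $p^4$. The true topology of the quartet is then more probable than each alternative by at least $1-e^{-f}$. By Hoeffding's inequality, the most frequent topology is correct on all quartets after $O(f^{-2}\log n)$ genes, for every fixed $p$. So the threshold is a limitation of averaging, and is not present in the data.

\subsection{An estimation problem}

Let $z\in\{0,1\}^k$ be unknown, and reveal each coordinate independently with probability $p$. An {\em estimator} $g$ is a real function of the revealed positions and values. It has {\em bias at most $\delta$} if $|\EE_zg-\one\{z=0\}|\le\delta$ for all $z$. Let $W_k(\delta)$ be the infimum of $\max_z\EE_zg^2$ over such estimators. Clearly $W_k(\delta)\ge(1-\delta)^2$ for $\delta\le1$. Also $W_k(\delta)$ is nondecreasing in $k$, since we may fix a coordinate at $0$ and average over whether it is revealed.

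We use one result from \cite[proof of Theorem 4, and Proposition 9]{psw}. For $p<1/2$, every $k$ and $0<\delta<1$, there is an estimator with
\begin{equation}\label{eq:psw}
\text{bias at most }\delta\qquad\text{and}\qquad |g|\le\delta^{1-q/p}.
\end{equation}
The matching lower bound in \cite[Theorem 1]{psw} takes $k$ polynomial in $1/\delta$. We need much smaller $k$, so we prove the lower bounds directly.

\begin{lem}\label{lem:W}
Let $p<1/2$.
\begin{enumerate}
\item[(i)] $W_k(0)=(4pq)^{-k}$, and $W_k(\delta)\ge\frac14(4pq)^{-k}$ for $\delta\le\frac12(2q)^{-k}$.
\item[(ii)] If $\delta$ is small enough and $k=\lfloor\frac12\log^2(1/\delta)\rfloor$, then $W_k(\delta)\ge c\,\delta^2(k\delta)^{-2q/p}$, with $c>0$ depending only on $p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z$ and a real variable $\chi$ be jointly random and independent of the revealed positions. Write $\mathcal O$ for the observation. Computing $\EE[g\chi]$ by conditioning on $z$, and then by conditioning on $\mathcal O$, gives
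\begin{equation}\label{eq:dual}
\EE[\chi\one\{z=0\}]-\delta\,\EE\big|\EE[\chi\mid z]\big|\le W_k(\delta)^{1/2}\big(\EE\big[\EE[\chi\mid\mathcal O]^2\big]\big)^{1/2}.
\end{equation}

(i) Take independent coordinates with $\PP(z_i=0)=1/(2q)$, and put $\chi=\prod_i(-1)^{z_i}$. Each factor has mean $p/q$. So $\EE[\EE[\chi\mid\mathcal O]^2]=(p+p^2/q)^k=(p/q)^k$. The left side of \eqref{eq:dual} is $(2q)^{-k}-\delta$, which gives both lower bounds.

For the upper bound, let $g$ be a product over coordinates. The factor is $1/(2q)$ for a hidden coordinate, $1/(2p)$ for a revealed $0$, and $-1/(2p)$ for a revealed $1$. It has mean $1-z_i$ and second moment $1/(4pq)$.

(ii) Let $\theta$ be uniform on $[0,1]$. Given $\theta$, let the coordinates be independent with mean $\theta$, so that $\PP(z=0)=1/(k+1)$. Put $\chi=L(\theta)$, where $L$ is the orthonormal Legendre polynomial of degree $\ell$ on $[0,1]$, signed so that $L(0)=\sqrt{2\ell+1}$.

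The following calculation is classical (see \cite{dks}). Given $N$ coordinates of which $j$ are ones, the conditional mean of $\theta^\ell$ is $\prod_{r=1}^\ell(j+r)/(N+1+r)$. So the self-adjoint operator
$$h\longmapsto\EE\big[\,\EE[h(\theta)\mid z_1,\dots,z_N]\,\big|\,\theta\big]$$
sends $\theta^\ell$ to $A(N)\theta^\ell$ plus terms of lower degree, where
$$A(N)=\prod_{r=1}^\ell\frac{N+1-r}{N+1+r}.$$
Hence $L$ is an eigenfunction with eigenvalue $A(N)$. It follows that the function $\EE[\chi\mid z_1,\dots,z_N]$ has second moment $A(N)$. Evaluating the eigenvalue equation at $\theta=0$ shows that its value at the zero vector is $A(N)L(0)$. Thus \eqref{eq:dual} gives
\begin{equation}\label{eq:leg}
\frac{A(k)}{k+1}-\delta A(k)^{1/2}\le W_k(\delta)^{1/2}\big(\EE A(N)\big)^{1/2},\qquad N\sim\mathrm{Bin}(k,p).
\end{equation}

Put $\lambda=\ell(\ell+1)/(k+1)$ and $\xi=(N+1)/(k+1)$, and suppose that $\lambda=O(\sqrt k)$. For $0\le x<1$ the function $\log\frac{1+x}{1-x}$ is at least $2x$, and for $x\le1/2$ it is $2x+O(x^3)$. Since $\ell^4/k^3=O(1)$, we obtain
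$$A(k)\ge c\,e^{-\lambda},\qquad A(N)\le e^{-\lambda/\xi}.$$
Now $1/\xi\ge2/p-\xi/p^2$ and $\EE\xi\le p+1/(k+1)$. So Hoeffding's lemma gives
$$\EE A(N)\le\exp\Big(-\frac\lambda p+\frac{\lambda}{p^2(k+1)}+\frac{\lambda^2}{8p^4k}\Big)\le Ce^{-\lambda/p}.$$
For $\ell\le k$, consecutive values of $\lambda$ differ by at most $2$. Choose $\ell$ so that $\lambda$ is within $2$ of $-2\log((k+1)\delta)-C_0$, for a large constant $C_0$. Then $\lambda=O(\sqrt k)$, and the left side of \eqref{eq:leg} is at least $A(k)/(2(k+1))$. Therefore $W_k(\delta)\ge c\,k^{-2}e^{\lambda(1/p-2)}$, which gives the claim because $1/p-2=q/p-1$.
\end{proof}

\subsection{The upper bounds}

For $p\ge1/2$, use the rule $p^{-2}\one\{x,y\in Y\}\rho^*_{T|_Y}(x,y)$. It has mean $\rho_T(x,y)$ and lies in $[0,8n]$. Hoeffding's inequality gives the upper bound in (a).

For $p<1/2$, order the taxa and fix $x,y$. For each other taxon $i$, define a vector $z^i$ indexed by $X\setminus\{x,y,i\}$, with $z^i_j=1$ exactly when $j<i$ and $T$ displays $xy|ij$. Then $z^i=0$ exactly when $i$ is the first taxon of its side set, so
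$$\rho_T(x,y)=\sum_i\one\{z^i=0\}.$$
If $x,y,i\in Y$, the observed tree reveals $z^i_j$ for each $j\in Y$. Given an estimator $g$ for $k=n-3$, put
$$D(x,y)=p^{-3}\sum_i\one\{x,y,i\in Y\}\,g(z^i|_Y).$$

Take $g$ from \eqref{eq:psw} with $\delta=f/(16n)$. Then $\EE_TD$ is within $f/16$ of $\rho_T$, and $|D(x,y)|\le np^{-3}\delta^{1-q/p}$. Hoeffding's inequality and a union bound give the upper bound in (b).

With the unbiased estimator of Lemma~\ref{lem:W}(i), we have $\EE_TD(x,y)^2\le n^2p^{-3}(4pq)^{-n}$. Chebyshev's inequality and a union bound give the upper bound in (c).

\subsection{An identity on six leaves}

The idea of the lower bound is that a successful rule must react to the presence of a clade, even in the distances between taxa outside it. The next lemma makes this precise, with leaf $0$ standing for the clade.

Consider families of matrices $N=(N_t)$, indexed by the $15$ trees on $\{1,\dots,5\}$, and $M=(M_\tau)$, indexed by the $105$ trees on $\{0,1,\dots,5\}$. Each matrix is indexed by the leaves of its tree. The {\em signal} $s(N)$ is the mean of $\Delta(N_t)$ over all $t$ and the eight edge contrasts $\Delta$ that are positive for $t$.

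A {\em triple sum} of $M$ is the sum of a block contrast of $M_\tau$ over a triple whose blocks are leaves or cherries. Here a cherry is represented by the average of its two leaves, contrasts being extended linearly in each argument.

\begin{lem}\label{lem:six}
There is a linear form $\Lambda(M)=\sum_{\tau,\Delta}\lambda_{\tau,\Delta}\,\Delta(M_\tau)$, involving only contrasts on $\{1,\dots,5\}$, with the following properties.
\begin{enumerate}
\item[(i)] $\Lambda$ is a linear combination of triple sums.
\item[(ii)] If each $M_\tau$ has the same contrasts on $\{1,\dots,5\}$ as $N_{\tau\setminus0}$, then $\Lambda(M)=s(N)$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider arrays of contrasts on $\{1,\dots,5\}$ indexed by $\tau$. Let $G$ be the subspace of arrays that come from a family $N$ as in (ii). Let $H$ be the subspace of arrays that come from a family $M$ with all triple sums zero. It suffices to show that $s=0$ on $G\cap H$. Then $s$ extends from $G$ to a linear form vanishing on $H$, and such a form satisfies (i).

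So suppose that $M$ and $N$ are as in (ii) and that all triple sums vanish. Averaging over the permutations of $\{1,\dots,5\}$ preserves these hypotheses and the value of $s$. We may therefore assume that both families are equivariant under relabeling.

For $t=12|3|45$, the matrix $N_t$ is then determined by $N_t(1,2)$, $N_t(1,3)$ and $N_t(1,4)$. So it equals $\kappa\rho_t$ plus a pendant matrix, for a constant $\kappa$, and $s(N)=2\kappa$. Subtracting pendant matrices, we may assume that $M_\tau=\kappa\rho_{\tau\setminus0}$ on $\{1,\dots,5\}$.

Up to relabeling there are three trees $\tau$: two caterpillars and a tree with three cherries. Using also the pendant term at leaf $0$, we can write the entries $M_\tau(0,i)$ as follows.
$$\begin{array}{c|ccccc}
\tau & i=1&2&3&4&5\\ \hline
01|2|3|45 & \alpha_1&\alpha_2&\alpha_3&0&0\\
12|0|3|45 & \beta_1&\beta_1&\beta_3&0&0\\
(03)(12)(45) & 0&0&\gamma&0&0
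\end{array}$$
We use six triples:
$$\begin{array}{c|c|c|l}
 &\text{blocks}&\text{middle}&\text{trees}\\ \hline
1&(01),2,3,(45)&&01|2|3|45,\ \ 01|3|2|45,\ \ (01)(23)(45)\\
2&(01),2,3,4,5&3&01|2|3|45,\ \ 01|4|3|25,\ \ 01|5|3|24\\
3&0,1,2,3,(45)&0&12|0|3|45,\ \ 13|0|2|45,\ \ 23|0|1|45\\
4&0,1,2,3,(45)&(45)&(01)(23)(45),\ \ (02)(13)(45),\ \ (03)(12)(45)\\
5&0,3,(12),(45)&&12|0|3|45,\ \ 12|3|0|45,\ \ (03)(12)(45)\\
6&0,1,2,3,(45)&1&02|1|3|45,\ \ 03|1|2|45,\ \ 23|1|0|45
\end{array}$$
The blocks $(12)$ and $(45)$ may be represented by either of their leaves, by symmetry. The block $(01)$ may be represented by $0$, because the sums with $1$ in place of $0$ vanish for $\rho_{\tau\setminus0}$. The six triples give, in order,
\begin{align*}
\Delta(0,3;2,4):&&\alpha_2+\alpha_3+3\kappa&=0,\\
\Delta(0,4;2,3):&&\alpha_2-3\alpha_3-\kappa&=0,\\
\Delta(0,3;2,4):&&2\beta_1+\beta_3+3\kappa&=0,\\
\Delta(0,3;2,4):&&\gamma+3\kappa&=0,\\
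\Delta(0,4;3,1):&&2\beta_3-\beta_1+\gamma+3\kappa&=0,\\
\Delta(0,3;1,4):&&2\alpha_2+\beta_3-\beta_1+3\kappa&=0.
\end{align*}
The first two equations give $\alpha_2=-2\kappa$. The next three give $\beta_1=2\beta_3$ and $\beta_3=-3\kappa/5$. The last then reads $-2\kappa/5=0$. Hence $s(N)=0$.
\end{proof}

\subsection{The lower bounds}

\begin{prop}\label{prop:reduce}
There are absolute constants $C$ and $f_0>0$ such that, if $n\ge6$, $f\le f_0$ and a rule satisfies $(*)$ with $m$ genes, then
$$W_{n-5}(Cf)\le C\,mf^2.$$
\end{prop}

The lower bounds of Theorem~\ref{thm:main} follow at once. Use $W_k(\delta)\ge(1-\delta)^2$ for (a), Lemma~\ref{lem:W}(ii) and monotonicity in $k$ for (b), and Lemma~\ref{lem:W}(i) for (c).

\begin{proof}
All implied constants are absolute. We write $\Delta$ also for the random variable $\Delta(D(T|_Y))$. Property $(*)$ extends to infinite branches by continuity. Since $D$ may take huge values on rare events, we work with truncated contrasts.

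\medskip\noindent{\em Step 1: Fixing the scale.}
Multiplying $D$ by a positive number does not affect $(*)$. Consider the maximum of $m\,\EE_T\min(1,\Delta^2)$ over all $T$ and all edge contrasts $\Delta$ of $T$. It depends continuously on the multiplier and tends to $0$ with it. As the multiplier grows, it tends to $\max m\,\PP_T(\Delta\ne0)$, which is at least $0.99$ by $(*)$. So we may assume that
\begin{equation}\label{eq:scale}
\max_{T,\Delta}\ m\,\EE_T\min(1,\Delta^2)=1/3.
\end{equation}
Let $[x]=\max(-1,\min(1,x))$ and $u_T(\Delta)=\EE_T[\Delta]$, where the brackets denote this truncation. Let $R$ be the maximum of $|u_T(\Delta)|$ over all $T$ and all edge contrasts of $T$.

By \eqref{eq:split}, a contrast whose central path in $T$ has at most three edges satisfies $\EE_T\min(1,\Delta^2)=O(1/m)$. Any fixed linear relation among such contrasts holds for their values under $u_T$, up to an error $O(1/m)$. Indeed, the error caused by truncation is bounded, and it is zero unless one of the contrasts exceeds a fixed constant in absolute value. In particular $|u_T(\Delta)|=O(R+1/m)$ for these contrasts.

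\medskip\noindent{\em Step 2: Signs of truncated means.}
Let $\sigma$ have all internal branch lengths in $[f,\infty]$, and let $\Delta$ be positive for $\sigma$. Suppose that its central path has at most two edges in every gene tree of positive probability. We claim that
\begin{equation}\label{eq:sign}
\EE_\sigma u_T(\Delta)\ge-O(1/m).
\end{equation}
In each such gene tree, $\Delta$ is a sum of at most two edge contrasts. So $\PP_\sigma(|\Delta|>2)\le2/(3m)$. Let $\Delta'$ be $\Delta$ truncated at $\pm2$. With probability at least $1/3$, truncation changes none of the $m$ values. By Chebyshev's inequality, with probability at least $0.9$ the sum of the truncated values is within $O(1)$ of $m\EE_\sigma\Delta'$. By $(*)$, with probability at least $0.99$ the untruncated sum is positive. These three events intersect, so $m\EE_\sigma\Delta'\ge-O(1)$. Finally $\EE_\sigma\Delta'=\EE_\sigma u_T(\Delta)+O(1/m)$, which proves the claim.

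\medskip\noindent{\em Step 3: The signal must exceed the noise.}
We claim that
\begin{equation}\label{eq:snr}
1/m=O(fR).
\end{equation}
Take $T$ and $\Delta$ attaining \eqref{eq:scale}, and use the four blocks around the central edge of $\Delta$. Let $T_+$ and $T_-$ be the trees of their triple for which $\Delta$ and $-\Delta$, respectively, are positive. Let $\sigma_\pm$ be the corresponding resolutions. Under $\sigma_\pm$, the gene tree is uniform on the triple with probability $e^{-f}$, and equals $T_\pm$ otherwise.

Couple the two samples so that genes in the first case are identical. Let $S_\pm$ be the sums of $\Delta$ over the two samples. Only genes in the second case contribute to $S_+-S_-$. By \eqref{eq:scale}, all their values lie in $[-1,1]$, except with probability at most $2f/3$. After truncation, the difference has mean at most $2mfR$ and variance at most $4f/3$.

Suppose that $f$ and $mfR$ are both below a small absolute constant. Then $\PP(S_+-S_->0.001)\le0.001$. By $(*)$ we have $S_+>0>S_-$ with probability at least $0.98$. Hence
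$$\PP(0<S_+\le0.001)\ge0.979.$$
Let $\psi(t)=\EE_{\sigma_+}e^{it\Delta}$. It follows that $|\psi(t)^m-1|\le0.044$ for $0\le t\le2$. By continuity from $t=0$, we have $\psi(t)=e^{w(t)/m}$, where $w(t)$ is the principal logarithm of $\psi(t)^m$. Since $|w(t)|\le0.05$ and $\operatorname{Re}w(t)\le0$,
$$m\,\EE_{\sigma_+}(1-\cos t\Delta)\le m\,|1-\psi(t)|\le0.05.$$
Average over $t\in[0,2]$ and use $1-\frac{\sin2x}{2x}\ge\frac12\min(1,x^2)$. This gives
$$m\,\EE_{\sigma_+}\min(1,\Delta^2)\le0.1.$$
But $T$ has probability at least $e^{-f}/3$ under $\sigma_+$, so the left side is at least $e^{-f}/9>0.1$. This contradiction proves \eqref{eq:snr}. In particular $R>0$, and every error $O(1/m)$ above is $O(fR)$.

\medskip\noindent{\em Step 4: Triples.}
Take a polytomy on four or five blocks and a block contrast $\Delta$. Apply \eqref{eq:sign} to a resolution for which $\Delta$ is positive, and to one for which $-\Delta$ is positive. Their gene tree distributions are within $O(f)$ of that of the polytomy, and $|u_T(\Delta)|=O(R)$ on their support. So the mean of $u_T(\Delta)$ at the polytomy is $O(fR)$ in absolute value. By Lemma~\ref{lem:triple}, for every triple and block contrast,
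\begin{equation}\label{eq:approx}
\Big|\sum_{T\text{ in the triple}}u_T(\Delta)\Big|=O(fR).
\end{equation}

\medskip\noindent{\em Step 5: Five blocks with a large signal.}
Take $T$ and an edge contrast attaining $R$. Up to sign, this contrast is one of the two positive contrasts on its quartet or their difference. By \eqref{eq:sign}, applied with all branches infinite, every positive edge contrast of every tree has truncated mean at least $-O(fR)$. So one of the two positive contrasts on this quartet has $u_T\ge R/2-O(fR)$.

One of the four blocks around its central edge contains at least two taxa. Split that block at its root, obtaining five blocks. Extend the quartet to representatives $1,\dots,5$, one in each block. For a tree $t$ on $\{1,\dots,5\}$, let $T_t$ be the complete tree obtained by joining the blocks according to $t$.

Let $s$ be the mean of $u_{T_t}(\Delta)$ over the $120$ pairs of a tree $t$ and a positive edge contrast of $t$. One term is at least $R/2-O(fR)$, and all are at least $-O(fR)$. Hence $s\ge R/300$ when $f_0$ is small enough.

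\medskip\noindent{\em Step 6: The estimator.}
Index $z\in\{0,1\}^{n-5}$ by the taxa other than the representatives, and fix a rooted binary tree on these taxa. Remove the taxa with $z_i=1$ from their blocks. Form a new block $0$ by restricting the fixed tree to the removed taxa. For a tree $\tau$ on $\{0,\dots,5\}$, let $T_{\tau,z}$ be the result of joining the blocks according to $\tau$. If $z=0$, block $0$ is empty and $T_{\tau,0}=T_{\tau\setminus0}$.

The location of a missing taxon has no effect on the observed tree. So $T_{\tau,z}|_Y$ is determined by $\tau$, $Y$ and $z|_Y$. With the coefficients of Lemma~\ref{lem:six}, we can therefore define an estimator
\begin{equation}\label{eq:g}
g=\frac1s\sum_{\tau,\Delta}\lambda_{\tau,\Delta}\,\big[\Delta\big(D(T_{\tau,z}|_Y)\big)\big],
\end{equation}
averaged over the presence or absence of the five representatives.

Suppose that $z\ne0$, and choose a representative of block $0$. By Step 1, for each $\tau$ there is a matrix $M_\tau$ on the six representatives whose contrasts are within $O(1/m)$ of the values $u_{T_{\tau,z}}(\Delta)$. (Match these values on a basis of contrasts.) By \eqref{eq:approx}, all triple sums of $M$ are $O(fR)$. So Lemma~\ref{lem:six}(i) gives $|\EE_zg|=O(fR/s)=O(f)$.

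If $z=0$, choose in the same way matrices $N_t$ on the five representatives, approximating $u_{T_t}$. Lemma~\ref{lem:six}(ii) gives $\EE_0g=1+O(1/(ms))=1+O(f)$.

Thus $g$ has bias $O(f)$. Finally, Step 1, Jensen's inequality and \eqref{eq:snr} give, for every $z$,
$$\EE_zg^2=O\Big(\frac1{ms^2}\Big)=O\Big(\frac1{mR^2}\Big)=O(mf^2).\qedhere$$
\end{proof}

\subsection{Two consequences in the limit of many genes}

The same construction gives two results about expected matrices. They apply equally when each entry is averaged only over the genes containing both taxa, since this just rescales entries in the limit.

The first shows that our correction depends on the form of $M_{iid}$, in which nearly complete genes have positive probability.

\begin{thm}\label{thm:none}
Let $n\ge6$, and let $Y$ have any distribution under which every gene lacks at least six taxa. For every rule $D$, there is a species tree $\sigma$ such that the four-point test on $\EE_\sigma D$ fails on some quartet.
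\end{thm}

\begin{proof}
Suppose not, and put $u_T(\Delta)=\EE_T\Delta$, without truncation. By continuity, every positive edge contrast has $u_T\ge0$, and the sums in \eqref{eq:approx} are exactly zero. Some positive edge contrast has $u_T>0$, since otherwise \eqref{eq:split} would make every $\EE_TD$ pendant. So Step 5 gives five blocks with $s>0$.

By Lemma~\ref{lem:six}, the expression \eqref{eq:g} without truncation has mean exactly $\one\{z=0\}$. But every possible $Y$ omits a taxon other than the five representatives. So $\one\{z=0\}$ is a sum of functions, each of which is independent of some coordinate. Multiplying by $\prod_i(-1)^{z_i}$ and summing over $z$ gives $1=0$.
\end{proof}

The second shows that a penalty for $p<1/2$ persists under balanced minimum evolution (BME), the criterion used by ASTRID. The {\em balanced average} of a rooted subtree gives weight $2^{-j}$ to a leaf at depth $j$. An NNI changes the BME length of a tree by one quarter of the corresponding positive contrast, taken on the balanced averages of the four blocks around the edge \cite{desper}. A search that ends at an NNI local optimum can be consistent only if the first hypothesis below holds. The second hypothesis fixes a unit of signal.

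\begin{thm}\label{thm:bme}
Assume $M_{iid}$ with $p<1/2$. Let $n\ge10$ and $k=\lfloor(n-4)/3\rfloor-1$. Suppose that for every $\sigma$, with respect to the matrix $\EE_\sigma D$,
\begin{enumerate}
\item[(i)] no NNI decreases the BME length of $\sigma$, and
\item[(ii)] every NNI across a branch of length at least $1$ increases it by at least $1$.
\end{enumerate}
Then, for some complete gene tree, some contrast of $D$ has variance at least $c\,((4pq)^{-k}-1)$, where $c>0$ is an absolute constant.
\end{thm}

\begin{proof}
We first show that (i) makes all expected contrasts of balanced block averages vanish at a polytomy. By continuity, all trees on the blocks are local optima there, so they have equal BME length. With four blocks this is the claim. With five, fix two blocks $v,w$, and let $\phi(x)$ be the expected distance from block $x$ to $v$ minus that to $w$. The three trees that keep blocks $x$ and $x'$ together have equal length. This gives $\phi(x)+\phi(x')=2\phi(x'')$ for each ordering of the other three blocks. So $\phi$ is constant on them, as required.

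Now let blocks $1,\dots,4$ be single taxa. Let block $5$ consist of three subtrees $F_1,F_2,F_3$, each with more than $k$ taxa and an infinite stem, diverging at one node. In the gene tree these are joined in one of three ways, uniformly and independently of how the blocks are joined. All expectations below include this choice.

Block $5$ is a limit of binary subtrees in three ways. Their balanced averages give the $F_i$ the weights $(\frac12,\frac14,\frac14)$ in the three possible orders, and the conclusion of the first paragraph holds for each. The vector $(1,0,0)$ is an affine combination of these three. So the conclusion still holds when block $5$ is represented by the balanced average of any one $F_i$.

By (ii), the signal $s$ on the five blocks is at least $4$ for each of the three weight vectors. Since $s$ is affine in the weights, it is at least $4$ for some single $F_i$, say $F_1$.

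Carry out Step 6 without truncation, allowing only $k$ chosen taxa of $F_2$ to move, and averaging over the presence of all other taxa. Represent block $5$ by the balanced average of $F_1$, and block $0$ by its own balanced average. The representatives of blocks $1,\dots,5$ do not depend on $z$. For $z\ne0$ all triple sums vanish, by the argument above and Lemma~\ref{lem:triple}. So Lemma~\ref{lem:six} shows that $g$ has bias zero.

By Lemma~\ref{lem:W}(i), the variance of $g$ is at least $(4pq)^{-k}-1$ for some $z$. But $g$ is a conditional expectation of a linear combination of contrasts of $D$, with coefficients of bounded total absolute value. Its standard deviation is therefore at most a constant times the largest standard deviation of a contrast.
\end{proof}

\section{Conclusions}

The inconsistency found in \cite{rnw} can be removed by changing the weights of the nodes that NJst and ASTRID count. When each taxon is present with probability at least one half, the weights are bounded and the number of genes needed keeps its usual dependence on the shortest branch. When fewer than half of the taxa are present, no averaged matrix resolves quartets at that rate on large trees, and the best possible exponent is $2q/p$. This gives a precise reason to prefer quartet counting for very incomplete data.

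These results have limits. The lower bounds are worst-case statements over species trees, and Theorem~\ref{thm:main} concerns the four-point test applied to the average of a fixed rule. For BME we have proved only the variance bound of Theorem~\ref{thm:bme}. We have not excluded that neighbor joining could succeed on an averaged matrix that fails some four-point tests. We have also assumed that gene trees are known without error. It remains to be seen how the correction performs on estimated gene trees, and when some genes lose taxa more often than others.

\end{document}
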